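# DISTRIBUTION-FREE LIMITS FOR SIMULATION FROM A KERNEL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel estimate is built from $n$ independent observations with density $f$ on $R^d$, and $m$ points are drawn from it. The kernel is a fixed bounded radially symmetric density with compact support, and the bandwidth is the best nonrandom one. We study the total variation distance $D$ between the joint law of these points and that of a genuine sample of size $m$. No regularity is assumed of $f$.

(i) On the line, the largest $m$ with $D\le\varepsilon$, divided by $n^{8/9}$, converges for *every* $f$ to an explicit limit. This limit is at most $C\,[\Phi^{-1}((1+\varepsilon)/2)]^{10/9}$, where $C\approx1.917$ is universal. We exhibit a density and a kernel that attain the bound.

(ii) We find the limit of $D$ for every density when $m\sim tn^{8/(d+8)}$, $d\le7$, and when $m\sim t\sqrt n$, $d\ge8$. For $d\ge9$ it is the same as without smoothing.

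(iii) For $d\le7$ the density enters only through $(\int(\Delta f)^2/f)^d\,(\mathrm{vol}\{f>0\})^4$. We prove the sharp isoperimetric lower bound for this functional in all dimensions.

*Key words and phrases.* Kernel estimate, simulation, smoothed bootstrap, total variation, Fisher information of order two, isoperimetric inequality.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$, and let

$$f_n(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-d}K(x/h).\tag{1}$$

The number $h>0$ is nonrandom, $f$ and $K$ do not vary with $n$, and

$$K\text{ is a bounded, radially symmetric density with compact support.}\tag{2}$$

To simulate from $f_n$, one takes $N_j$ uniform on $\{1,\dots,n\}$ and $Z_j$ with density $K$, independent of each other and of the data, and sets

$$Y_j=X_{N_j}+hZ_j,\qquad 1\le j\le m.$$

This is the smoothed bootstrap of Efron (1979).

Devroye and Penrod (1984) showed that on the line the expected $L_1$ error of (1) is at least $(0.607+o(1))n^{-2/5}$, whatever $f$ is. In their Remark 4 they concluded that even the most favorable density permits only about $3.29n^{2/5}$ simulated points, if the expected count in each Borel set, given the data, is to be correct to within one. They expected a worse answer in higher dimensions. The subject is continued in Devroye and Györfi (1985, Chapter 8) and Devroye (1986, Chapter XIV).

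Counts in a genuine sample fluctuate by far more than one, so an error of that size need not be detectable. We ask for the distribution-free limit set by detection itself. *For the most favorable density, how many points can be simulated before a test can tell, and which density is the most favorable?*

Let $Q$ be the unconditional law of $(Y_1,\dots,Y_m)$, let $P$ be the law of $m$ independent points with density $f$, and put

$$D(n,m,h)=\sup_B|Q(B)-P(B)|,\qquad D(n,m)=\inf_{h>0}D(n,m,h).$$

Thus the test knows $f$, $K$, $h$ and $n$, and sees the simulated points but not the data. For $0<\varepsilon<1$, let

$$m_n(\varepsilon)=\sup\{m:D(n,m)\le\varepsilon\},\qquad z_\varepsilon=\Phi^{-1}((1+\varepsilon)/2),$$

where $\Phi$ is the standard normal distribution function.

The same criterion underlies *sample amplification* (Axelrod, Garg, Sharan and Valiant, 2020; Axelrod, Garg, Han, Sharan and Valiant, 2024). There the output need not be drawn independently from an estimate, and the results concern the worst member of a class. Without smoothing, the distance is the probability of a repeated index, as in Freedman (1977). Arora and Zhang (2017) use near-repetitions to expose generative models. We know of no earlier evaluation of $D(n,m)$ for individual densities.

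Write $\lambda$ for Lebesgue measure, and define

$$V(f)=\lambda\{f>0\},\qquad I(f)=\sup_{\phi\in C_c^\infty}\int(2\Delta\phi-\phi^2)f.\tag{3}$$

By the Riesz representation theorem, $I(f)<\infty$ if and only if $\Delta f=sf$ in the sense of distributions for some $s\in L_2(f)$. In that case $I(f)=\int s^2f=\int(\Delta f)^2/f$. On the line this is the Fisher information of order two (Lions and Toscani, 1995; Bobkov, 2024). With

$$\beta=\int x_1^2K(x)\,dx,\qquad\gamma=\int(K*K)^2,$$

the two factors that matter are

$$\mathcal A(K)=\beta^{2d}\gamma^4,\qquad\mathcal B(f)=I(f)^d\,V(f)^4.$$

Both are scale invariant. Our main result on the line is the following.

**THEOREM 1.** *Let $d=1$ and let $K$ satisfy* (2). *For every density $f$,*

$$\lim_{n\to\infty}\frac{m_n(\varepsilon)}{n^{8/9}}=\left(\frac{2^{24}z_\varepsilon^{10}}{5^5\mathcal A(K)\mathcal B(f)}\right)^{1/9}\le Cz_\varepsilon^{10/9},\tag{4}$$

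*where $C=(2^{20}3^65^{-5}R_1^{-4})^{1/9}$ and*

$$R_1=\max_{a\in R}\int_a^\infty\frac{dy}{\sqrt{(y^3-a^3)/3+y-a}}.\tag{5}$$

*Let $\phi$ solve $2\phi''=\phi^2+1$, $\phi(0)=a$, $\phi'(0)=0$, for a maximizing $a$. Equality holds in* (4) *when $K$ is uniform on $[-1,1]$ and $f$ is proportional to*

$$\phi'(|x|)\int_{|x|}^{R_1}\frac{dy}{\phi'(y)^2},\qquad0<|x|<R_1,\tag{6}$$

*and vanishes for $|x|\ge R_1$.*

**REMARK 1.** (*Numerical values*). The integral in (5) is elliptic. Numerical evaluation gives $R_1\approx5.145$ and $C\approx1.917$. For $\varepsilon=0.1$ the bound on $m_n$ is about $0.19n^{8/9}$. To first order, 1000 simulated points then require some 15,000 observations in the best case. Without smoothing they require about 4.7 million.

**REMARK 2.** (*Easy and difficult densities*). The limit in (4) is zero exactly when $\mathcal B(f)=\infty$. This happens for the normal density, where $V=\infty$. It also happens for the isosceles triangle, where $I=\infty$, although the triangle minimizes the $L_1$ factor of Devroye and Penrod (see Devroye and Györfi, 1985). We do not determine the order of $m_n$ in such cases. The beta $(6,6)$ density has $\mathcal B=12540$ and, with the uniform kernel, comes within 2% of the bound.

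Theorem 1 follows from the next two theorems.

**THEOREM 2.** (Exact behavior for $d\le7$). *Let $d\le7$, let $K$ satisfy* (2), *and let $m\sim tn^{8/(d+8)}$, $0<t<\infty$. Let $f$ be any density. If $mh^4\to u\in(0,\infty)$, then*

$$D(n,m,h)\to2\Phi(\sigma_u/2)-1,\qquad\sigma_u^2=\frac{u\beta^2I(f)}4+\frac{t^{(d+8)/4}\gamma V(f)}{2u^{d/4}}.\tag{7}$$

*Moreover,*

$$D(n,m)\to2\Phi(\sigma/2)-1,\qquad\sigma^2=\inf_u\sigma_u^2=(d+4)\left(\frac{\mathcal A(K)\mathcal B(f)\,t^{d+8}}{2^{12}(4d)^d}\right)^{1/(d+4)}.\tag{8}$$

*Both limits are $1$ when $\mathcal B(f)=\infty$.*

**REMARK 3.** (*The bandwidth*). The first term of $\sigma_u^2$ comes from the bias. The second comes from pairs of points that descend from the same observation. When $\mathcal B(f)<\infty$, their sum is minimized by

$$h=\left(\frac{d\,\gamma V(f)\,m}{2\beta^2I(f)\,n^2}\right)^{1/(d+4)}.$$

On the line this has order $n^{-2/9}$, a scale familiar from goodness-of-fit testing (Ingster, 1987). With the usual choice $h\asymp n^{-1/5}$, the simulation is detected once $m/n^{4/5}\to\infty$, by Lemma 2 below.

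**THEOREM 3.** (An isoperimetric inequality). *Let $d\ge1$, and let $\omega_d$ be the volume of the unit ball. Let $R_d$ be the supremum of the radii of closed balls on which $2\Delta\phi=\phi^2+1$ has a smooth radial solution. Then $0<R_d<\infty$, and every density on $R^d$ satisfies*

$$I(f)^dV(f)^4\ge(\omega_dR_d^d)^4.$$

*Equality holds for a radial density supported on a ball. For $d=1$, $R_d$ is given by* (5), *and the normalization of* (6) *is such a density.*

As $d$ increases to 8, the exponent in Theorem 2 falls to $1/2$. It stays there from then on, but the form of the limit changes.

**THEOREM 4.** (Exact behavior for $d\ge8$). *Let $K$ satisfy* (2), *let $m\sim t\sqrt n$, $0<t<\infty$, and let $f$ be any density.*

(i) *If $d\ge9$, or if $d=8$ and $I(f)=\infty$, then $D(n,m)\to1-e^{-t^2/2}$.*

(ii) *If $d=8$ and $I(f)<\infty$, then $D(n,m)\to\inf_{u>0}\Psi(t,u)<1-e^{-t^2/2}$, where*

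$$\Psi(t,u)=E\left(1-e^{\Lambda_u-t^2/2}\prod_{(y,z)\in\Pi}\Big(1+\frac{t^2(K*K)(z)}{u^2f(y)}\Big)\right)_+.$$

*Here $\Lambda_u$ is normal with mean $-u\beta^2I(f)/8$ and variance $u\beta^2I(f)/4$, and $\Pi$ is an independent Poisson process on $R^8\times R^8$ with intensity $\frac12u^2f(y)^2\,dy\,dz$.*

**REMARK 4.** (*The critical dimension*). The value $1-e^{-t^2/2}$ is the limit for the unsmoothed bootstrap. Hence 8 is the last dimension in which a kernel satisfying (2) improves the limit for any density.

## 2. Proofs.

The theorems are unaffected by rescaling $K$, so we assume that $K$ vanishes outside the unit ball. We write

$$S=\{f>0\},\qquad g=f*K_h,\qquad L=K*K,\qquad v_n=\frac{m^2}{n^2h^d}.$$

Let $G$ be the law of $m$ independent points with density $g$. Under each of $P$, $G$ and $Q$, the coordinates are called $Y_1,\dots,Y_m$. The letter $c$ denotes positive constants that may change from line to line.

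Two points that descend from one observation have joint density

$$\Gamma(y,y')=\int K_h(y-x)K_h(y'-x)f(x)\,dx\le\|K\|_\infty h^{-d}\min(g(y),g(y')).\tag{9}$$

It vanishes for $|y-y'|>2h$. By continuity of translation in $L_1$, as $h\to0$,

$$g(y)\to f(y),\qquad g(y+hz)\to f(y),\qquad h^d\Gamma(y,y+hz)\to L(z)f(y)\tag{10}$$

in $L_1(R^d\times\{|z|\le2\})$.

If $I(f)<\infty$, taking Fourier transforms in $\Delta f=sf$ shows that $\int sf=0$ and $I(f)>0$. For any density $U$, the Cauchy–Schwarz inequality gives

$$\big((|s|f)*U\big)^2\le(f*U)\big((s^2f)*U\big).\tag{11}$$

In particular, $I(f*U)\le I(f)$.

**LEMMA 1.** *Let $I(f)<\infty$. Then $h^{-2}(\sqrt g-\sqrt f)\to\frac14\beta s\sqrt f$ in $L_2$ as $h\to0$. If $m\to\infty$ and $mh^4\to u\in(0,\infty)$, then under $P$,*

$$\Lambda:=\sum_j\log\frac{g(Y_j)}{f(Y_j)}=\frac{\beta\sqrt u}{2\sqrt m}\sum_js(Y_j)-\frac{u\beta^2I(f)}8+o_P(1).\tag{12}$$

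**PROOF.** Let $\mathcal E$ be the fundamental solution of $\Delta$. For a bounded radial density $K'$ on the unit ball, put $\Theta^{K'}=\mathcal E*K'-\mathcal E$. (On the line this is the associated kernel of Bretagnolle and Huber, 1979.) By the mean value property, $\Theta^{K'}$ vanishes outside the unit ball. It is integrable, and $\Delta\Theta^{K'}=K'-\delta_0$. Hence

$$f*K'_h-f=h^2(sf)*\Theta^{K'}_h.$$

Testing $\Delta\Theta^K$ against $x_1^2$ gives $\int\Theta^K=\beta/2$. So $h^{-2}(g-f)\to\beta sf/2$ in $L_1$.

Let $U$ be the uniform density on the unit ball. The function $\Theta^{K'}-\Theta^U=\mathcal E*(K'-U)$ is bounded and vanishes outside the ball, so its modulus is at most $cU$. With $w=s^2f$, (11) gives

$$\big|\sqrt{f*K'_h}-\sqrt{f*U_h}\big|\le ch^2\sqrt{w*U_h}.$$

Use this once with $K'=K$, and then with $K'=U_{1/2}$ at the scales $h,h/2,h/4,\dots$. Since $f*U_{h/2^j}\to f$ almost everywhere, summation and the Cauchy–Schwarz inequality yield

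$$h^{-4}(\sqrt g-\sqrt f)^2\le c\sum_{j\ge0}4^{-j}\,w*U_{h/2^j}.$$

The right side converges in $L_1$ to a multiple of $w$, which vanishes off $S$. Thus every sequence $h\to0$ has a subsequence along which $h^{-2}(\sqrt g-\sqrt f)\to\beta s\sqrt f/4$ almost everywhere, both on and off $S$. Generalized dominated convergence proves the first claim.

Expansion (12) is Le Cam's standard consequence of this $L_2$ convergence (van der Vaart and Wellner, 1996, Lemma 3.10.11). □

**LEMMA 2.** *Let $m\to\infty$, $m/n\to0$ and $mh^4\to u\in(0,\infty]$. If $u=\infty$ or $I(f)=\infty$, then $D(n,m,h)\to1$.*

**PROOF.** For bounded $\phi$, consider $m^{-1}\sum\phi(Y_j)$. Under $P$ it has mean $\int\phi f$ and variance at most $m^{-1}\int|\phi|^2f$. Conditioning on the data shows that under $Q$ it has mean $\int\phi g$ and variance at most $(m^{-1}+n^{-1})\int|\phi|^2g$.

If $u=\infty$, take $\phi(x)=e^{i\xi\cdot x}$ with $\xi\ne0$ and $\hat f(\xi)\ne0$. The means differ by $|\hat f(\xi)|(1-\hat K(h\xi))\ge c\min(h^2,1)$, which is of larger order than $m^{-1/2}$.

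If $u<\infty=I(f)$, then by (3) there are $\phi\in C_c^\infty$ with $\int\phi^2f\le1$ and $\int f\Delta\phi$ as large as we please. By Taylor's formula, the means differ by $m^{-1/2}(\frac12\beta\sqrt u\int f\Delta\phi+o(1))$.

In both cases Chebyshev's inequality completes the proof. □

The next lemma bounds all the dependence among the simulated points, with the exact constant. Identify the points outside $S$ with a single point $*$, and let $\bar Q$ and $\bar G$ be the resulting images of $Q$ and $G$. We write KL for Kullback–Leibler divergence.

**LEMMA 3.** *If $V(f)<\infty$, $h\to0$, $m/n\to0$ and $v_n\to v<\infty$, then*

$$\limsup \mathrm{KL}(\bar Q\|\bar G)\le v\gamma V(f)/4.$$

**PROOF.** In this proof the $Y_j$ take values in $S\cup\{*\}$. Let $\mu$ be the law of $Y_1$, and let $p_x$ be the $\mu$-density of $Y_1$ given $X_{N_1}=x$. Put

$$r(y,y')=E\,p_{X_1}(y)p_{X_1}(y'),\qquad\chi_1=E\int p_{X_1}^2\,d\mu,\qquad\chi_2=\iint r^2\,d\mu\,d\mu.$$

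Let $\mathcal F_j$ be generated by $N_1,\dots,N_j$, by $Y_1,\dots,Y_j$, and by those $X_i$ whose index occurs at least twice among $N_1,\dots,N_j$. Given $\mathcal F_j$, the $\mu$-density of $Y_{j+1}$ is $1+n^{-1}\sum_i\zeta_i$, where

$$\zeta_i=\begin{cases}0&\text{if $i$ has not occurred,}\\ r(Y_l,\cdot)-1&\text{if $i$ has occurred only as $N_l$,}\\ p_{X_i}-1&\text{otherwise.}\end{cases}$$

Given $N_1,\dots,N_j$, the $\zeta_i$ are independent and centered. At most $j$ are of the second kind, and the expected number of the third kind is at most $\binom j2/n$. Therefore

$$E\int\Big(n^{-1}\sum_i\zeta_i\Big)^2d\mu\le\frac{j\chi_2}{n^2}+\binom j2\frac{\chi_1}{n^3}.$$

Also $n^{-1}\sum\zeta_i\ge-m/n$, and for $x\ge-m/n$,

$$(1+x)\log(1+x)-x\le\frac{x^2}{2(1-m/n)}.$$

Apply the chain rule for KL. By convexity, conditioning on $\mathcal F_j$ in place of $Y_1,\dots,Y_j$ can only increase each term. We obtain

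$$\mathrm{KL}(\bar Q\|\bar G)\le\frac1{2(1-m/n)}\left(\frac{m^2\chi_2}{2n^2}+\frac{m^3\chi_1}{6n^3}\right).\tag{13}$$

On $S$ we have $p_x(y)=K_h(y-x)/g(y)$, while $p_x(*)\mu\{*\}\le1$. Hence $\chi_1\le1+\|K\|_\infty h^{-d}V(f)$, and

$$\chi_2\le2+h^{-d}\int_S\int_{|z|\le2}\frac{(h^d\Gamma(y,y+hz))^2}{g(y)g(y+hz)}\,dz\,dy,$$

with $0/0=0$. By (9) the integrand is bounded. By (10) it tends in measure to $L(z)^2$, on a domain of finite measure. So $\limsup h^d\chi_2\le\gamma V(f)$, and the lemma follows from (13). □

To detect the dependence, we use a weighted form of the statistic of Bickel and Rosenblatt (1973). Fix $M$ so large that $T=\{1/M\le f\le M\}$ has positive measure, and put $\theta=\gamma\lambda(T)$. Then $\theta<\infty$, and $\theta\uparrow\gamma V(f)$ as $M\to\infty$.

Let $a=f^{-1/2}$ on $T\cap\{g\le2M\}$, and $a=0$ elsewhere. For a point $y$ and a density $q$, define elements of $L_2(R^d)$ by

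$$\eta_y=a(y)K_h(\cdot-y),\qquad\eta_q=\int\eta_y\,q(y)\,dy=K_h*(aq).$$

The statistic is

$$W=\frac1n\sum_{i<j}H(Y_i,Y_j),\qquad H(y,y')=\langle\eta_y-\eta_f,\ \eta_{y'}-\eta_f\rangle.$$

**LEMMA 4.** *Let $f$ be any density. Assume that $h\to0$, $m^2/n\to\infty$ and $\liminf v_n>0$. Then $E_PW=0$, $\mathrm{Var}_PW\sim\theta v_n/2$, and*

$$\mu_n:=E_QW=(1+o(1))\frac{\theta v_n}2+\frac1n\binom m2\|\eta_g-\eta_f\|^2,\tag{14}$$

$$\mathrm{Var}_QW\le2\mu_n\sqrt{\theta v_n}+\theta v_n+o(\mu_n^2).\tag{15}$$

*If in addition $v_n\to\infty$ or $V(f)=\infty$, then $D(n,m,h)\to1$.*

**PROOF.** Put

$$k(y,y')=\langle\eta_y,\eta_{y'}\rangle=a(y)a(y')L_h(y-y'),$$

$$\kappa(q)^2=\iint k(y,y')^2q(y)q(y')\,dy\,dy',\qquad\rho(q)=\|\eta_q-\eta_f\|^2.$$

The functions $a$, $af$ and $ag$ are uniformly bounded and vanish off $T$. In $L_1$, we have $a\to f^{-1/2}1_T$, $a^2f\to1_T$ and $a^2g\to1_T$. The substitution $y'=y+hz$ therefore gives

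$$h^d\kappa(f)^2\to\theta,\qquad h^d\kappa(g)^2\to\theta.$$

Also $\|k\|_\infty=O(h^{-d})$, while $\|\eta_f\|$, $\|\eta_g\|$ and $\|H-k\|_\infty$ are $O(1)$. The claims under $P$ follow, since the terms of $W$ are then centered and uncorrelated.

If $Y$ has density $q$, the covariance operator of $\eta_Y$ has Hilbert–Schmidt norm at most $\kappa(q)$. So, for independent $Y_j$ with density $q$, expansion about $\eta_q$ gives

$$EW=\frac1n\binom m2\rho(q),\qquad\mathrm{Var}\,W\le\frac{m^3}{n^2}\kappa(q)\rho(q)+\frac{m^2}{2n^2}\kappa(q)^2.\tag{16}$$

We use this conditionally on the data, with $q=f_n$. First,

$$\frac{m^2}{n^2}E\kappa(f_n)^2\le\frac{m^2}{n^2}\Big(\kappa(g)^2+\frac{\|k\|_\infty^2}n\Big)=\theta v_n+o(v_n^2),\tag{17}$$

because $m^2n^{-3}h^{-2d}=v_n^2n/m^2$.

Next let $\xi_i=\eta_{K_h(\cdot-X_i)}-\eta_g$ and $\delta=\eta_g-\eta_f$. The $\xi_i$ are independent and centered, with $\|\xi_i\|^2=O(h^{-d})$. Since $\xi_1=E(\eta_{X_1+hZ_1}-\eta_g\mid X_1)$, its covariance operator has Hilbert–Schmidt norm at most $\kappa(g)$. Moreover,

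$$h^dE\|\xi_1\|^2=E\big[L(Z_1-Z_2)\,a(X_1+hZ_1)\,a(X_1+hZ_2)\big]+O(h^d)\to\theta.$$

Now

$$\rho(f_n)=n^{-2}\sum_i\|\xi_i\|^2+n^{-2}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle+\frac2n\sum_i\langle\xi_i,\delta\rangle+\|\delta\|^2.$$

Its mean is $(\theta+o(1))/(nh^d)+\|\delta\|^2$, which proves (14). The three random terms have variances $O(n^{-3}h^{-2d})$, $O(n^{-2}h^{-d})$ and $O(n^{-1}h^{-d/2}\|\delta\|^2)$. Each is $o((E\rho(f_n))^2)$. The law of total variance, with (16), (17) and the Cauchy–Schwarz inequality, gives (15).

Finally, Chebyshev's inequality for the event $\{W>\mu_n/2\}$ yields

$$1-D(n,m,h)\le\frac{16}{\sqrt{\theta v_n}}+\frac{24}{\theta v_n}+o(1).$$

This proves the last claim. When $V(f)=\infty$, we let $M\to\infty$ after $n\to\infty$. □

**LEMMA 5.** *Assume that $h\to0$, $m^2h^d\to\infty$ and $v_n\to v\in(0,\infty)$. Let $s\in L_2(f)$ satisfy $\int sf=0$. Under $P$, the pair $(m^{-1/2}\sum s(Y_j),\,W)$ converges in law to two independent centered normal variables with variances $\int s^2f$ and $\theta v/2$.*

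**PROOF.** We use the martingale method of Hall (1984). By approximation in $L_2(f)$, we may take $s$ bounded. Since $s$ can be multiplied by any constant, it suffices to treat the sum of the two statistics. Its martingale differences are

$$d_j=m^{-1/2}s(Y_j)+n^{-1}\sum_{i<j}H(Y_i,Y_j).$$

From $H=k+O(1)$ we get $\sup_yE|H(y,Y_1)|^p=O(h^{-(p-1)d})$ for $p\ge1$. Hence

$$\sum_jEd_j^4=O\Big(\frac1m+\frac{m^2h^{-3d}+m^3h^{-2d}}{n^4}\Big)=O\Big(\frac1m+\frac1{m^2h^d}\Big)\to0.$$

Let $H_1(y)=E\,H(y,Y_1)s(Y_1)$ and $H_2(y,y')=E\,H(y,Y_1)H(y',Y_1)$. The sum of the conditional variances is

$$\int s^2f+\frac2{n\sqrt m}\sum_i(m-i)H_1(Y_i)+\frac1{n^2}\sum_{i,i'}(m-\max(i,i'))H_2(Y_i,Y_{i'}).$$

Its mean tends to $\int s^2f+\theta v/2$. The function $H_1$ is centered and $O(1)$. The function $H_2$ is centered in each argument and is $O(h^{-d})$, and $E|H_2(Y_1,Y_2)|=O(1)$. So the variance of the display is

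$$O\Big(\frac{m^2}{n^2}+\frac{m^3h^{-2d}}{n^4}+\frac{m^4h^{-d}}{n^4}\Big)=O\Big(h^d+\frac1m\Big).$$

Lyapunov's condition and convergence in probability of the summed conditional variances imply asymptotic normality (Hall and Heyde, 1980, Corollary 3.1). □

**PROOF OF THEOREM 2.** Since $d\le7$, we have $m/n\to0$ and $m^2/n\to\infty$. If $mh^4\to u\in(0,\infty)$, then $v_n\to v=t^{(d+8)/4}u^{-d/4}$ and $m^2h^d\to\infty$. When $I(f)$ or $V(f)$ is infinite, (7) follows from Lemma 2 or Lemma 4. Assume that both are finite.

We show that $W$ accounts for all the entropy allowed by Lemma 3. The argument is an entropy counterpart of the second moment argument of Janson (1995).

Put $\tau^2=\theta v/2$. By (12) and Lemma 5, $(\Lambda,W)$ converges under $P$ to $(\Lambda_u,W_\infty)$. Here $\Lambda_u$ is as in Theorem 4, and $W_\infty$ is an independent normal $(0,\tau^2)$ variable. Because $E_Pe^\Lambda=G(S^m)\le1=Ee^{\Lambda_u}$, the variables $e^\Lambda$ are uniformly integrable and $G(S^m)\to1$. Thus, for fixed $b>0$,

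$$c_n:=E_Ge^{\min(W,b)}\to c_\infty:=Ee^{\min(W_\infty,b)}\le e^{\tau^2/2}.$$

By Lemma 1,

$$\|\eta_g-\eta_f\|^2\le\int a^2(g-f)^2\le c\int(\sqrt g-\sqrt f)^2=O(1/m).$$

So (14) and (15) show that $E_QW\to\tau^2$ and that $E_QW^2\le c_M$ for some constant $c_M$. It follows that $E_Q\min(W,b)\ge\tau^2-c_M/b+o(1)$.

Since $a$ vanishes off $S$, the statistic $W$ is well defined on $(S\cup\{*\})^m$. On that space let $dG^*=c_n^{-1}e^{\min(W,b)}\,d\bar G$. By Lemma 3,

$$\begin{aligned}\mathrm{KL}(\bar Q\|G^*)&=\mathrm{KL}(\bar Q\|\bar G)-E_Q\min(W,b)+\log c_n\\&\le\frac v4(\gamma V(f)-\theta)+\frac{c_M}b+o(1).\end{aligned}\tag{18}$$

The total variation distance between $P$ and $G^*$ is

$$E_P\big(1-e^{\Lambda+\min(W,b)}/c_n\big)_+\to E\big(1-e^{\Lambda_u+\min(W_\infty,b)}/c_\infty\big)_+.\tag{19}$$

The distance between $P$ and $\bar Q$ is $D(n,m,h)$, because $P$ is carried by $S^m$.

Let $n\to\infty$, then $b\to\infty$, then $M\to\infty$. By (18) and Pinsker's inequality, the distance between $\bar Q$ and $G^*$ vanishes. The right side of (19) tends to

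$$E(1-e^{\sigma_u\mathcal N-\sigma_u^2/2})_+=2\Phi(\sigma_u/2)-1,$$

where $\mathcal N$ is standard normal. This proves (7).

The upper bound in (8) follows from (7), and the value of $\inf_u\sigma_u^2$ is found by differentiation. For the lower bound, take any sequence $h$ and any subsequence along which $mh^4\to u\in[0,\infty]$. If $u=\infty$, Lemma 2 gives $D(n,m,h)\to1$. If $u=0$, then $v_n\to\infty$, and Lemma 4 gives the same conclusion. Otherwise (7) applies. □

**PROOF OF THEOREM 3.** We use the level set method of Szegő (1950) and Talenti (1976). Let $\phi=\phi(|x|)$ solve $2\Delta\phi=\phi^2+1$ on the closed ball of radius $R$. Such solutions exist for small $R$. We claim that

$$V(f)<\omega_dR^d\quad\text{implies}\quad I(f)\ge1.\tag{20}$$

Assume that $I(f)<\infty$, and let $q$ be the convolution of $f$ with a centered isotropic normal density. Then $q$ is positive, real analytic and vanishes at infinity. Also $I(q)\le I(f)$ and $\int\Delta q=0$.

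Define the continuous decreasing function $q^*$ by requiring that $\Omega_r=\{q>q^*(r)\}$ have volume $\omega_dr^d$, and let $r(\cdot)$ be its inverse. Put

$$\alpha(r)=d\omega_dr^{d-1},\qquad F(r)=-\int_{\Omega_r}\Delta q.$$

For almost every level $l$, the divergence theorem and the coarea formula give

$$F(r(l))=\int_{q=l}|\nabla q|,\qquad-\alpha(r(l))\,r'(l)=\int_{q=l}|\nabla q|^{-1}.$$

By the Cauchy–Schwarz inequality and the classical isoperimetric inequality, the product of these surface integrals is at least $\alpha(r(l))^2$. Thus $\alpha(r(l))\le-F(r(l))r'(l)$. Integrating in $l$ gives the inequality of measures

$$-\alpha\,dq^*\le F\,dr.\tag{21}$$

Since $(\alpha\phi')'=\alpha(\phi^2+1)/2$ and $\phi'(0)=0$, we have $\phi'\ge0$. Integrate the inequality $(\Delta q)^2/q\ge2\psi\Delta q-\psi^2q$ over $\Omega_R$, with $\psi(x)=\phi(r(q(x)))$. Using (21) between two integrations by parts, we get

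$$\begin{aligned}I(f)&\ge-2\int_0^R\phi\,dF-\int_0^R\phi^2q^*\alpha\,dr\\&\ge-2\phi(R)F(R)-2\int_0^R\phi'\alpha\,dq^*-\int_0^R\phi^2q^*\alpha\,dr\\&=\int_{\Omega_R}q-2\phi(R)F(R)-2\phi'(R)\alpha(R)q^*(R).\end{aligned}$$

Let the variance of the normal density tend to zero. The set $\Omega_R$ has the largest $q$-mass among sets of its volume, so $\int_{\Omega_R}q\ge\int_Sq\to1$. Furthermore,

$$q^*(R)\,(\omega_dR^d-V(f))\le\int_{S^c}q\to0,\qquad F(R)^2=\Big(\int_{\Omega_R^c}\Delta q\Big)^2\le I(f)\int_{\Omega_R^c}q\to0.$$

This proves (20). The inequality of the theorem follows by rescaling $f$. Since some densities have $\mathcal B(f)<\infty$, we also obtain $R_d<\infty$.

We turn to sharpness. Extend $I$ to probability measures by (3). The probability measures on the closed ball $B_R$ form a weakly compact convex set, and $\int(2\Delta\phi-\phi^2)\,d\mu$ is continuous and affine in $\mu$ and concave in $\phi$. The minimax theorem (Fan, 1953) gives

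$$\min_\mu I(\mu)=\sup_{\phi\in C_c^\infty}\ \min_{B_R}\,(2\Delta\phi-\phi^2).\tag{22}$$

Suppose that this value exceeds 1. Then some $\phi_0$ satisfies $2\Delta\phi_0\ge\phi_0^2+1$ on $B_R$. By averaging over rotations, we may take $\phi_0$ radial. For large $c$, the function $\phi_1=c(R^2-|x|^2)^{-2}$ satisfies $\phi_1\ge\phi_0$ and $2\Delta\phi_1\le\phi_1^2+1$ inside the ball.

On each smaller concentric ball, monotone iteration between this subsolution and supersolution produces a smooth solution (Sattinger, 1972). With constant boundary values the iterates are radial, and so is the solution. Hence $R\le R_d$.

The value (22) is therefore at most 1 for $R>R_d$. It is proportional to $R^{-4}$, so the same holds at $R=R_d$. By convexity, a minimizing $\mu$ can be taken radial. Since $\Delta\mu$ is a finite measure with compact support, $\mu=\mathcal E*\Delta\mu$ has a density. This density has $I\le1$ and $V\le\omega_dR_d^d$, so it attains equality.

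Finally let $d=1$. The even solution $\phi_a$ with $\phi_a(0)=a$ satisfies $\phi_a'^2=(\phi_a^3-a^3)/3+\phi_a-a$. It blows up at the point given by the integral in (5), namely

$$R(a)=\sqrt3\int_0^\infty\big(w(w^2+3aw+3a^2+3)\big)^{-1/2}dw.$$

This function is smooth and tends to zero as $|a|\to\infty$, which proves (5). For $0<x<R(a)$,

$$R(a)-x=\int_{\phi_a(x)}^\infty\big((y^3-a^3)/3+y-a\big)^{-1/2}dy.$$

Differentiate with respect to $a$ at a maximizer, and write $\phi=\phi_a$. As $R'(a)=0$, we find

$$p(x):=\frac{\partial\phi_a(x)}{\partial a}=\frac{a^2+1}2\,\phi'(x)\int_x^{R_1}\frac{dy}{\phi'(y)^2}.$$

On $(-R_1,R_1)$ the function $p$ is smooth, even and positive, and $p''=\phi p$. As $x\uparrow R_1$, we have $\phi\sim12(R_1-x)^{-2}$ and $\phi'\sim24(R_1-x)^{-3}$. Hence $p=O((R_1-x)^4)$ and $p'=O((R_1-x)^3)$.

The equation $p''=\phi p$ therefore persists in the sense of distributions when $p$ is extended by zero, and no boundary terms arise in

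$$\int\phi^2p=\int\phi p''=\int\phi''p=\tfrac12\int(\phi^2+1)p.$$

So $p/\int p$ has $I=1$ and $V=2R_1$. □

**PROOF OF THEOREM 1.** The distance $D(n,m)$ is nondecreasing in $m$. If $\mathcal B(f)<\infty$, the limit in (8) is continuous and strictly increasing in $t$, and equals $\varepsilon$ when $\sigma=2z_\varepsilon$. If $\mathcal B(f)=\infty$, it equals 1 for all $t>0$. This gives the limit in (4).

By Theorem 3, $\mathcal B(f)\ge(2R_1)^4$, with equality for (6). It remains to show that $\mathcal A(K)\ge3^{-6}$, which is its value at the uniform density $U$ on $[-1,1]$. Ghosh and Huang (1991) found this optimality of $U$ in their study of the Bickel–Rosenblatt test. We include a short proof.

Scale $K$ so that $\beta=1/3$. We have $U*U*U\ge(3-x^2)/8$, with equality on $[-1,1]$. From $\hat K^4\ge\hat U^4+4\hat U^3(\hat K-\hat U)$ and Parseval's identity,

$$\gamma\ge\frac13+4\int(U*U*U)(K-U)\ge\frac13+\frac12\int(3-x^2)(K-U)=\frac13.\qquad\square$$

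**PROOF OF THEOREM 4.** Let $p_n$ be the probability that $N_1,\dots,N_m$ are not all distinct. Then $p_n\to1-e^{-t^2/2}$. Given distinct indices, the sample has law $G$. Letting $h\to0$ with $n$ and $m$ fixed shows that $D(n,m)\le p_n$.

Now take any sequence $h$, and a subsequence along which $mh^4\to u\in[0,\infty]$. If $u=\infty$, or if $u>0$ and $I(f)=\infty$, Lemma 2 gives $D(n,m,h)\to1$.

If $u=0$, or if $u<\infty$ and $d\ge9$, then $m^2h^d\to0$. Call $i<j$ a *close pair* when $|Y_i-Y_j|\le2h$. Let $B$ be the event that some close pair has $f(Y_j)\le M$. Then

$$P(B)\le m^2M\omega_d(2h)^d\to0,\qquad Q(B)\ge p_n\int_{f\le M}g.$$

Since $M$ is arbitrary, $\liminf D(n,m,h)\ge1-e^{-t^2/2}$. This proves (i).

For (ii), let $d=8$, $I(f)<\infty$ and $0<u<\infty$. It remains to show that $D(n,m,h)\to\Psi(t,u)$, and that $\Psi(t,u)<1-e^{-t^2/2}$ for some $u$.

We first note that $f\in L_2$. For $q$ as in the proof of Theorem 3, the Sobolev inequality in $R^8$ and Hölder's inequality give

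$$\|q\|_2\le c\|\Delta q\|_{4/3}\le c\,I(f)^{1/2}\|q\|_2^{1/2},$$

and Fatou's lemma applies.

Under $P$, the points $(Y_i,(Y_j-Y_i)/h)$ of the close pairs have intensity $\binom m2h^8f(y)f(y+hz)$ on $|z|\le2$. This converges in $L_1$ to the density of the finite measure

$$\nu(dy\,dz)=\tfrac12u^2f(y)^2\,dy\,dz,\qquad|z|\le2.$$

By the Cauchy–Schwarz inequality and the integrability of $f^2$, we also have $\sup_y\int_{|x-y|\le2h}f=o(h^4)=o(1/m)$. Consider a fixed connected graph on $l$ of the indices. Using a spanning tree, we see that

$$P(\text{all its edges are close pairs})=\begin{cases}O(m^{-2}),&l=2,\\o(m^{-l}),&l\ge3.\end{cases}\tag{23}$$

In particular, the number of close pairs is bounded in probability, and they are disjoint with probability tending to one.

Put $r_{ij}=\Gamma(Y_i,Y_j)/(g(Y_i)g(Y_j))$. The probability that some index occurs three times among the $N_j$ is at most $m^3/n^2\to0$. The remaining part of $Q$ has $G$-density

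$$\mathcal L_n=\sum_\pi\frac{n(n-1)\cdots(n-m+|\pi|+1)}{n^m}\prod_{ij\in\pi}r_{ij},$$

where $\pi$ runs over all sets of disjoint pairs. For fixed $|\pi|$, the coefficient is asymptotic to $e^{-t^2/2}n^{-|\pi|}$. Only close pairs have $r_{ij}\ne0$. Hence

$$D(n,m,h)=E_P(1-e^\Lambda\mathcal L_n)_++o(1),\qquad\mathcal L_n=(1+o_P(1))\,e^{-t^2/2}\prod_{i<j}\Big(1+\frac{r_{ij}}n\Big).\tag{24}$$

Poisson limits for close pairs go back to Silverman and Brown (1978). We need the limit jointly with $\Lambda$. By (10) and $nh^8\to u^2/t^2$, the quantity $\log(1+r_{ij}/n)$, viewed as a function of $(y,z)$, converges in $\nu$-measure to

$$\ell(y,z)=\log\Big(1+\frac{t^2L(z)}{u^2f(y)}\Big).$$

Fix $b>0$, and set

$$A_n=m^{-1/2}\sum_js(Y_j),\qquad T_n=\sum_{i<j}\min(\log(1+r_{ij}/n),b).$$

For real $\xi$ and an integer $k\ge0$, expand $E_P(e^{i\xi A_n}T_n^k)$ over $k$-tuples of pairs. By (23), the tuples containing two distinct overlapping pairs contribute $o(1)$. For the other tuples the expectation factorizes over the distinct pairs and the remaining indices.

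The remaining indices contribute $e^{-\xi^2I(f)/2}+o(1)$. Within a pair, the factor $e^{i\xi(s(Y_i)+s(Y_j))/\sqrt m}$ may be replaced by 1, because the intensity of each endpoint converges in $L_1$. Consequently,

$$E_P(e^{i\xi A_n}T_n^k)\to e^{-\xi^2I(f)/2}\sum_{\mathcal P}\prod_{J\in\mathcal P}\int\min(\ell,b)^{|J|}\,d\nu,$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$.

The sum on the right is the $k$th moment of $\sum_\Pi\min(\ell,b)$, whose moment generating function is entire. Taylor expansion thus gives convergence of the joint characteristic function of $(A_n,T_n)$, with independent limits. The truncation has an effect with probability at most $\nu\{\ell\ge b\}+o(1)$. Letting $b\to\infty$ and using (12) and (24), we conclude that $D(n,m,h)\to\Psi(t,u)$.

Finally let $u\to0$. The variable inside the expectation defining $\Psi$ is at most $(1-e^{\Lambda_u-t^2/2})_+$. Since $\Lambda_u$ is normal with mean and variance $O(u)$, this bound has expectation

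$$1-e^{-t^2/2}+E(e^{\Lambda_u-t^2/2}-1)_+=1-e^{-t^2/2}+o(u^2).$$

For small $u$, there is probability at least $cu^2$ that $|\Lambda_u|\le t^2/4$ and that $\Pi$ has a point with $\ell\ge t^2$. On this event the variable is zero, while its bound is at least $1-e^{-t^2/4}$. Thus $\Psi(t,u)<1-e^{-t^2/2}$ for small $u$. □
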